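# Maximum bias of Bregman contrastive estimation: Fixed noise, fitted noise and a three-quarters law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman contrastive estimation (BCE) learns an unnormalized model by classifying data against noise, and its robustness has been established through the influence function. We determine instead the maximum bias of its global minimizer under a small contamination ratio $\varepsilon$, for bounded losses and regular exponential families of fixed dimension. For fixed noise with tails no lighter than those of the data, the bias is either $O(\varepsilon)$ or, along a sequence, of order $\sqrt\varepsilon$, and we give the exact criterion. In Gaussian mean estimation, the noise known to be optimal under a pointwise robustness constraint has the slow rate. Gaussian noise matched to the contaminated mean and covariance does better although its influence function is unbounded: with a safeguard against very large variances, its bias has order $\varepsilon^{3/4}$. Fitting this noise robustly degrades the rate to $\sqrt\varepsilon$, and removing the safeguard gives breakdown point zero. We explain these rates by a lower bound for fitted noise, and construct noise rules that attain it with every exponent in $[1/2,1)$. In Gaussian samples of size $n$, root-$n$ consistency survives only $O(1)$ outliers under the optimal robust noise, and exactly $O(n^{1/3})$ under safeguarded moment matching.

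## 1 INTRODUCTION

Noise contrastive estimation (NCE) avoids the partition function of a model by fitting a classifier that separates data from simulated noise [Gutmann and Hyvärinen, 2012]. Its behavior under outliers depends on both the loss and the noise. Uehara et al. [2018] gave conditions for a bounded influence function, and Sasaki and Takenouchi [2024] proposed a robust power loss. Fujii et al. [2026] placed this loss in the general framework of BCE. They proved that a wide class of losses has bounded influence, and derived optimal noise distributions under constraints motivated by that result.

This theory leaves two questions open. First, the influence function fixes the outlier before its mass tends to zero, so it need not describe the worst outlier of a given mass. Second, the theory treats the noise as fixed. In practice the noise is often fitted to the data, and the Gaussian experiment of Fujii et al. [2026] uses the sample mean and covariance. Outliers then contaminate the noise as well.

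We address both questions through the maximum bias $B(\varepsilon)$. A bounded loss by itself guarantees $B(\varepsilon)=O(\sqrt\varepsilon)$ whenever the noise overlaps the data. We show that the pointwise robustness constraint of Fujii et al. [2026] does not improve this rate, and identify the constraint that does.

Our main finding is that contamination of the noise can help. Consider outliers of mass $\varepsilon$ at distance $R$ from a Gaussian mean. They inflate the fitted noise variance by about $\varepsilon R^2$, which lowers their own logit by about $\varepsilon R^4/2$. The classifier therefore discards them once $R\gg\varepsilon^{-1/4}$, which suggests a bias of $\varepsilon\cdot\varepsilon^{-1/4}$. We prove that no arrangement of outliers gives a larger order, provided very large fitted variances are capped. More generally, we construct noise rules for which a less robust noise fit gives a more robust estimator. Table 1 summarizes the results.

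**Table 1:** Gaussian mean estimation with $\varphi\in\mathcal C^2[0,1]$ and $\varphi''>0$. The label (F·) denotes an equation of Fujii et al. [2026], with their parameters $\gamma\ge1$ and $\lambda<\infty$.

| Noise | Influence function | Order of $B(\varepsilon)$ |
|---|---|---|
| Optimal noise (F18), (F20), (F23) | bounded | $\sqrt\varepsilon$ |
| Optimal noise (F24) | bounded | at most $\varepsilon$ |
| Data distribution, or a Gaussian fitted with $O(\varepsilon)$ bias | $x-\theta_\star$ | $\sqrt\varepsilon$ |
| Moment matching with a cap | $x-\theta_\star$ | $\varepsilon^{3/4}$ |
| Moment matching without a cap | $x-\theta_\star$ | $\infty$ |
| Tilt fitted by a moment of order $a\ge1$ | $x-\theta_\star$ | $\varepsilon^{a/(a+1)}$ |
| Best rule with integrable response (Section 5) | $x-\theta_\star$ | $\varepsilon\sqrt{\log(1/\varepsilon)}$ |

Section 2 recalls BCE and related work, and Section 3 derives an equation for the bias. Sections 4 and 5 treat fixed and fitted noise. Section 6 turns to finite samples. All proofs are in the appendices.

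## 2 BACKGROUND

We consider the unnormalized exponential family

$$p^0_{\rm m}(x;\alpha)=p_0(x)\exp\{\theta^\top T(x)-c\},\qquad \alpha=(\theta,c)\in\mathbb R^{d+1},$$

where $p_0>0$. The data distribution $P_{\rm d}$ has density $p_{\rm d}=p^0_{\rm m}(\cdot;\alpha_\star)$. Put $g=(T,-1)$ and $G=\|g\|$. *Gaussian mean estimation* is the case $P_{\rm d}=N(\theta_\star,I)$ with $T(x)=x$.

### 2.1 BREGMAN CONTRASTIVE ESTIMATION

Let $p_{\rm n}$ be the noise density and $\nu>0$ the noise-to-data ratio. The logit of the classifier is $t(x)=\log\{p^0_{\rm m}(x;\alpha)/(\nu p_{\rm n}(x))\}$. For a convex generator $\varphi$, define

$$W(t)=\{\varphi''(f)+\varphi''(1-f)\}f(1-f)^2,\qquad f=\frac1{1+e^{-t}},\qquad \ell(t)=\int_t^\infty W(s)\,{\rm d}s.$$

The data loss in (F4) has derivative $-W(t)$ in $t$, and the noise loss is its reflection. Up to an additive constant, the BCE risk for data drawn from $P$ is therefore

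$$\mathcal L(\alpha)=\mathbb E_P[\ell(t)]+\nu\,\mathbb E_{\rm n}[\ell(-t)].\tag1$$

Where $p_{\rm n}(x)=0$, we set $t=\infty$ and $\ell=W=0$.

### 2.2 INFLUENCE FUNCTION AND MAXIMUM BIAS

A *noise rule* is a map $P\mapsto p_{\rm n}^P$; fixed noise is a constant rule. Let $P=(1-\varepsilon)P_{\rm d}+\varepsilon Q$ and use $p_{\rm n}^P$ in (1). Following Huber [1964], define

$$B(\varepsilon)=\sup_Q\ \sup\{\|\theta-\theta_\star\|:(\theta,c)\text{ is a global minimizer of }\mathcal L\}.$$

Here $Q$ ranges over distributions for which $\mathbb E_QG$ and the moments used by the rule are finite. We put $B(\varepsilon)=\infty$ if some $Q$ admits no minimizer. The influence function is the limit of $(\theta-\theta_\star)/\varepsilon$ for $Q=\delta_x$.

The closest results for contrastive estimation concern the influence function under fixed noise [Uehara et al., 2018, Sasaki and Takenouchi, 2024, Fujii et al., 2026]. Takenouchi [2026] uses the same criterion for discrete unnormalized models. Lee et al. [2022] study the efficiency of moment-matched Gaussian noise without outliers.

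Several ideas from robust statistics precede ours. The slope of the maximum bias can differ from the supremum of the influence function [He and Simpson, 1993], and bounded-loss regression estimators have square-root bias [Yohai and Zamar, 1997]. Robustness is compatible with full efficiency for minimum disparity estimators [Beran, 1977, Lindsay, 1994] and for adaptive cutoffs [Gervini and Yohai, 2002]. Spectral methods detect outliers through the covariance that they inflate [Diakonikolas et al., 2016, Lai et al., 2016, Dong et al., 2019]. We show that moment-matched BCE implicitly performs one such detection step, and determine what that step achieves.

## 3 THE BIAS EQUATION

We make the following assumptions:

(A1) $I_{\rm F}={\rm Cov}_{\rm d}(T)$ is positive definite, and $\mathbb E_{\rm d}e^{4r_0G}<\infty$ for some $r_0>0$.

(A2) $W$ is continuous and positive, and $W(t)\le Ce^{-\kappa|t|}$ for some $\kappa>0$.

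(A3) For $X\sim P_{\rm d}$, the variables $\log\{p_{\rm d}(X)/p^P_{\rm n}(X)\}$ are tight, uniformly over $Q$ and all sufficiently small $\varepsilon$.

Assumptions (A1–2) are in force throughout. Assumption (A2) covers power NCE, $\rho$-NCE, $\tau$-NCE, and every $\varphi\in\mathcal C^2[0,1]$ with $\varphi''>0$. It gives $0\le\ell\le L:=\int W<\infty$, and so excludes logistic NCE. For fixed noise, (A3) only says that $p_{\rm n}>0$ almost everywhere.

Constants may depend on the model, its dimension, $\varphi$, $\nu$ and the rule, but not on $Q$ or $\varepsilon$. Order statements refer to $\varepsilon\to0$.

Let $\alpha_\circ=(\theta_\star,c_\star-\log(1-\varepsilon))$, so that $p^0_{\rm m}(\cdot;\alpha_\circ)=(1-\varepsilon)p_{\rm d}$. Write

$$\Delta=\alpha-\alpha_\circ,\qquad t=t_\circ+\Delta^\top g,\qquad t_\circ=\log\frac{(1-\varepsilon)p_{\rm d}}{\nu p^P_{\rm n}},\qquad t_0=-\log\nu.$$

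**Proposition 1** (Bias equation). *Assume (A3). For small $\varepsilon$, the following hold uniformly in $Q$.*

*(a) $\mathcal L={\rm const}+F(\Delta)+\varepsilon\mathbb E_Q\ell(t)$, where $F(0)=0$ and $F$ is nondecreasing along rays from zero. For $\|\Delta\|\le r_0$, we have $F(\Delta)\asymp\|\Delta\|^2$ and $\nabla F(\Delta)=H\Delta$, with a matrix $H=H(\Delta)$ satisfying $C^{-1}I\preceq H\preceq CI$.*

*(b) Global minimizers exist. Each satisfies $F(\Delta)\le L\varepsilon$, $\|\Delta\|\le C\sqrt\varepsilon$, and*

$$H\Delta=\varepsilon\,\mathbb E_Q[W(t)g],\qquad \|\Delta\|\le C(\|\theta-\theta_\star\|+\varepsilon).\tag2$$

*(c) Along any sequence with $\varepsilon\to0$, $\Delta\to0$ and $t_\circ\to t_\star$ in $P_{\rm d}$-probability,*

$$H\to J:=\mathbb E_{\rm d}[W(t_\star)gg^\top],\qquad F(\Delta)=\tfrac12\Delta^\top J\Delta+o(\|\Delta\|^2).$$

See Appendix B for the proof. In particular, (A3) always gives $B(\varepsilon)\lesssim\sqrt\varepsilon$.

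For fixed noise, the influence function is the $\theta$-block of $J^{-1}W(t_\star(x))g(x)$, where $t_\star=\log\{p_{\rm d}/(\nu p_{\rm n})\}$. Suppose instead that $p_{\rm n}^P\to p_{\rm d}$ pointwise for each fixed $Q=\delta_x$. Then $t_\star=t_0$ and the weights cancel. The influence function becomes $I_{\rm F}^{-1}(T(x)-\mathbb E_{\rm d}T)$, which is that of maximum likelihood.

## 4 FIXED NOISE: THE LIMITS OF BOUNDED INFLUENCE

Fujii et al. [2026] obtain robustness from noise that decays more slowly than the data. The next theorem states how much more slowly it must decay.

**Theorem 1** (Dichotomy). *Let $G$ be unbounded. Let $p_{\rm n}$ be fixed and positive almost everywhere, with $p_{\rm d}/p_{\rm n}$ bounded on $\{G\ge G_0\}$ for some $G_0$. Put*

$$\lambda_{\rm tail}=\liminf_{G(x)\to\infty}\frac{\log\{p_{\rm n}(x)/p_{\rm d}(x)\}}{G(x)}\in[0,\infty].$$

*If $\lambda_{\rm tail}>0$, then $B(\varepsilon)\lesssim\varepsilon$. If $\lambda_{\rm tail}=0$, then $0<\limsup_{\varepsilon\to0}B(\varepsilon)/\sqrt\varepsilon<\infty$.*

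The proof is in Appendix C. The constraint (F21) asks $p_{\rm n}/p_{\rm d}$ to grow like $G^\gamma$, whereas linear bias needs exponential growth. The optimal distributions (F18), (F20) and (F23) all have polynomial ratios, so no value of $\gamma$ gives linear bias. By contrast, (F24) has tails at least as heavy as $\sqrt{p_{\rm d}}$ and meets the criterion in the Gaussian model.

In the Gaussian model we can also find the constant.

**Theorem 2** (Bias of the optimal noise). *Consider Gaussian mean estimation.*

*(a) Let $p_{\rm n}(x)=p_{\rm d}(x)\psi(\|x-\theta_\star\|)$, where $\psi$ is continuous and positive on $(0,\infty)$, and $\psi(R)\to\infty$ with $\log\psi(R)=o(R)$ as $R\to\infty$. Then*

$$B(\varepsilon)\sim\sqrt{2L\varepsilon/j},\qquad j=\mathbb E_{\rm d}[W(t_\star(X))(X_1-\theta_{\star1})^2]\le\max W.$$

*(b) If $p_{\rm n}=p_{\rm d}$, then $\limsup_{\varepsilon\to0}B(\varepsilon)^2/\varepsilon\le\sup_{s>0}sW(t_0+s)/W(t_0)$.*

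Appendix D gives the proof. Part (a) applies to (F18), to (F20) with finite $\lambda$, and to (F23). For these distributions, the elementary bound $F(\Delta)\le L\varepsilon$ is asymptotically attained. A distant outlier has almost no weight at the true parameter, but a small parameter change reclassifies it and saves the entire loss $L$. This statement concerns the global minimizer, which defines BCE; a local search may stop elsewhere.

**Example 1** (Quadratic loss). *Take $\varphi(z)=z^2/2$ and $\nu=1$. Then $W=2f(1-f)^2$, $L=1$ and $\max W=8/27$. The optimal robust noise (F23) has $\lim B(\varepsilon)/\sqrt\varepsilon\ge\sqrt{27/4}>2.59$ for every $\gamma$. On the other hand, $sW(s)/W(0)\le2se^{-s}\le2/e$ for $s>0$. Hence $p_{\rm n}=p_{\rm d}$ has $\limsup B(\varepsilon)/\sqrt\varepsilon<0.86$. For small $\varepsilon$, the robust noise has more than three times the maximum bias of the data distribution used as noise.*

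## 5 FITTED NOISE: LOWER BOUND AND ATTAINMENT

### 5.1 A LOWER BOUND

Many methods fit the noise so that it approaches the data distribution [e.g., Gao et al., 2020]. An outlier then keeps its weight until it has changed the noise density at its own location.

Call $\Gamma(x)\in[0,\infty)$ a *response bound* of a rule if there is a constant $K$ such that, for small $\varepsilon$ and $P=(1-\varepsilon)P_{\rm d}+\varepsilon\delta_x$,

$$\Big|\log\frac{p^P_{\rm n}(x)}{p_{\rm d}(x)}\Big|\le K\qquad\text{whenever}\qquad\varepsilon\max\{\Gamma(x),G(x)^2\}\le1.\tag3$$

Let $R(\varepsilon)$ be the supremum of $G(x)$ over the points satisfying the condition on the right.

**Theorem 3** (Lower bound for fitted noise). *Let $G$ be unbounded. Every rule that satisfies (A3) and has response bound $\Gamma$ obeys*

$$B(\varepsilon)\gtrsim\varepsilon R(\varepsilon).$$

*If moreover $\mathbb E_{\rm d}\Gamma<\infty$ and $P_{\rm d}(G>r)\ge e^{-Cr^p}$ for large $r$, then $B(\varepsilon)\gtrsim\varepsilon\log^{1/p}(1/\varepsilon)$.*

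The proof is in Appendix E. To apply it, consider parametric noise $q_\eta$ with $q_{\eta_\star}=p_{\rm d}$. Suppose that for some $r_1>0$:

- $|\log\{q_\eta(x)/p_{\rm d}(x)\}|\le U(x)\|\eta-\eta_\star\|$ when $\|\eta-\eta_\star\|\le r_1$;
- under $Q=\delta_x$, the fitted $\eta$ lies within $\varepsilon V(x)$ of $\eta_\star$ whenever $\varepsilon V(x)\le r_1$.

Then $\Gamma=(U+1/r_1)V$ is a response bound. It is integrable if $U$ and $V$ are square integrable.

For Gaussian noise in Gaussian mean estimation, we can take $U=CG^2$. A robust fit has bounded $V$, so $R(\varepsilon)\asymp\varepsilon^{-1/2}$. Together with Proposition 1, this proves the following.

**Corollary 1** (Robustly fitted noise). *In Gaussian mean estimation, suppose the noise is Gaussian with mean and covariance within $O(\varepsilon)$ of $(\theta_\star,I)$, uniformly in $Q$. Then $B(\varepsilon)\asymp\sqrt\varepsilon$.*

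This includes the oracle choice $p_{\rm n}=p_{\rm d}$. Moment matching has $V=CG^2$, for which Theorem 3 gives only $\varepsilon^{3/4}$. We next show that this rate is correct.

### 5.2 MOMENT-MATCHED NOISE

Let $m_P$ and $\Sigma_P$ be the mean and covariance of $P$, and fix a *cap* $\Lambda>1$. If $\|\Sigma_P\|_{\rm op}\le\Lambda$, use the noise $N(m_P,\Sigma_P)$. Otherwise, reduce the eigenvalues above $\Lambda$ to $\Lambda$ and replace $m_P$ by the coordinatewise median. Denote the resulting noise by $N(\mu,S)$.

**Theorem 4** (Three-quarters law). *In Gaussian mean estimation with $1<\Lambda<\infty$, this rule has influence function $x-\theta_\star$, and*

$$K_\star\le\liminf_{\varepsilon\to0}\frac{B(\varepsilon)}{\varepsilon^{3/4}}\le\limsup_{\varepsilon\to0}\frac{B(\varepsilon)}{\varepsilon^{3/4}}=:K_\Lambda<\infty,\qquad K_\star=\sup_{s>0}\,(2s)^{1/4}\frac{W(t_0-s)}{W(t_0)}.$$

*Furthermore, $K_\Lambda\to K_\star$ as $\Lambda\downarrow1$.*

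See Appendix F. The limiting constant does not depend on the dimension. The main task is to exclude masking, in which one group of outliers changes the fitted covariance so as to protect another. Without the cap, masking succeeds.

**Proposition 2** (Breakdown without a cap). *In Gaussian mean estimation with noise $N(m_P,\Sigma_P)$, we have $B(\varepsilon)=\infty$ for every $\varepsilon\in(0,1)$. Two-point contamination suffices.*

The construction is in Appendix G. One atom flattens the noise, and the other moves the estimate.

### 5.3 ATTAINING THE LOWER BOUND

We return to a general exponential family. Choose a convex function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$, $h(r)\ge r$ for $r\ge1$, and $\mathbb E_{\rm d}h(G)^2<\infty$. Let $\tilde\theta$ be a pilot BCE computed from $P$ with any fixed positive noise. Define

$$\eta=\min\big\{r_0,\ (\mathbb E_Ph(G)-\mathbb E_{\tilde\theta}h(G))_+\big\},\qquad p^P_{\rm n}(x)\propto p_0(x)\exp\{\tilde\theta^\top T(x)+\eta G(x)\},\tag4$$

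where $\mathbb E_{\tilde\theta}$ is the expectation under the normalized model. This rule is well defined for small $\varepsilon$. It uses the margin $r_0$ of (A1), but neither $\varepsilon$ nor $\theta_\star$. Its normalizing constant is absorbed by $c$. Running it requires simulation from the pilot and tilted models, whose cost we do not study.

**Theorem 5** (Exact rates for tilted noise). *Suppose $G$ takes a value in $[r/2,r]$ for every large $r$. Then rule (4) has the influence function of maximum likelihood and the integrable response bound $\Gamma=Gh(G)$. Its maximum bias satisfies*

$$B(\varepsilon)\asymp\varepsilon r_\varepsilon,\qquad\text{where}\quad\varepsilon\,r_\varepsilon h(r_\varepsilon)=1.$$

Appendix H contains the proof.

**Example 2** (Every exponent). *For $h(r)=r^a$ with $a\ge1$, we obtain $B(\varepsilon)\asymp\varepsilon^{a/(a+1)}$. A higher moment is more sensitive to outliers and gives a better rate.*

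**Example 3** (The best rate). *Suppose also that $-\log P_{\rm d}(G>r)\asymp r^p$ with $p\ge1$. Take $h(r)=(e^{br^p}-1)/b$ with small $b>0$. Then $B(\varepsilon)\asymp\varepsilon\log^{1/p}(1/\varepsilon)$. By Theorem 3, this order is optimal over all losses satisfying (A2) and all rules satisfying (A3) with an integrable response bound. Gaussian mean estimation has $p=2$.*

## 6 FINITE SAMPLES

Suppose a sample consists of $n-k$ independent draws from $P_{\rm d}$ and $k$ outliers, where $1\le k=o(n)$. The outliers may depend on the clean observations. The rule is applied to the empirical distribution, and $\nu n$ independent noise points are then drawn, with $\nu n$ an integer. Let $\hat\theta$ come from a global minimizer of the empirical risk.

We say that the method *tolerates* $k=k_n$ if $\hat\theta-\theta_\star=O_P(n^{-1/2})$ for every choice of outliers.

**Theorem 6** (Number of tolerated outliers). *Consider Gaussian mean estimation with $W$ Lipschitz. For both noise choices below, empirical minimizers exist with probability tending to one.*

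*(a) Any noise in Theorem 2(a) tolerates $k$ if and only if $k=O(1)$.*

*(b) Moment matching with $1<\Lambda<\infty$ satisfies $\|\hat\theta-\theta_\star\|=O_P(n^{-1/2}+(k/n)^{3/4})$. It tolerates $k$ if and only if $k=O(n^{1/3})$.*

The proof is in Appendix I. The Lipschitz condition holds for power NCE, $\rho$-NCE and $\tau$-NCE.

## 7 CONCLUSION

The influence function and the maximum bias can rank noise distributions in opposite orders. Among fixed noise distributions with tails no lighter than the data's, linear bias requires an exponentially growing density ratio. Among rules that reproduce the data distribution, one influence function is compatible with every exponent in $[1/2,1)$ and with complete breakdown.

Our rates concern global minimizers in well-specified models with $d$, $\varphi$ and $\nu$ fixed. Growing dimension, and fitted noise families that cannot reproduce the data distribution, are not settled here.

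# Supplementary Material

## A NOTATION

| Symbol | Meaning |
|---|---|
| $g,\ G$ | Gradient $(T,-1)$ of the log-model, and its norm |
| $\ell,\ W,\ L$ | Loss, weight $-\ell'$, and $\sup\ell$ |
| $t,\ t_\circ,\ t_0$ | Logit at $\alpha$, logit at $\alpha_\circ$, and $-\log\nu$ |
| $\Delta,\ F$ | $\alpha-\alpha_\circ$, and the excess risk without the outlier term |
| $e_1,\ \lVert\cdot\rVert_{\rm F}$ | First coordinate vector, and Frobenius norm |

In Appendices D, F, G and I, we take $\theta_\star=0$ by translation equivariance. Then $\mathbb E_{\rm d}gg^\top=I$.

## B PROOF OF PROPOSITION 1

Since $\nu p_{\rm n}=(1-\varepsilon)e^{-t_\circ}p_{\rm d}$, the risk without the outlier term is

$$(1-\varepsilon)\,\mathbb E_{\rm d}\big[\ell(t_\circ+s)+e^{-t_\circ}\ell(-t_\circ-s)\big],\qquad s=\Delta^\top g.$$

The definition of $W$ gives $W(-t)=e^tW(t)$. The bracket therefore has derivative $W(t_\circ+s)(e^s-1)$ in $s$, and

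$$F(\Delta)=(1-\varepsilon)\,\mathbb E_{\rm d}\int_0^{\Delta^\top g}W(t_\circ+s)(e^s-1)\,{\rm d}s.$$

The integrand has the sign of $s$, so $F$ is nondecreasing along rays. Mei et al. [2018] use a similar sign argument for nonconvex classification. For $\|\Delta\|\le r_0$, differentiation gives $\nabla F=H\Delta$ with

$$H(\Delta)=(1-\varepsilon)\,\mathbb E_{\rm d}\Big[W(t)\,\frac{e^{\Delta^\top g}-1}{\Delta^\top g}\,gg^\top\Big],\tag5$$

where the fraction equals one at zero. The integrand is dominated by the integrable function $CG^2e^{r_0G}$. Hence $H\preceq CI$.

For the lower bound, let $A=\{|t_\circ|\le K,\ G\le K\}$. We have

$$\|\mathbb E_{\rm d}[gg^\top1_{A^c}]\|_{\rm op}\le(\mathbb E_{\rm d}G^4)^{1/2}P_{\rm d}(A^c)^{1/2}.$$

By (A3), a single $K$ makes this less than half the least eigenvalue of $\mathbb E_{\rm d}gg^\top$, which is positive by (A1). On $A$, the scalar factors in (5) are bounded below. Thus $H\succeq C^{-1}I$. The identity $F(\Delta)=\int_0^1u\,\Delta^\top H(u\Delta)\Delta\,{\rm d}u$ completes (a). The same identity and dominated convergence in (5) prove (c).

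Any point with risk at most that of $\Delta=0$ has $F(\Delta)\le L\varepsilon$. For small $\varepsilon$, (a) confines such points to $\|\Delta\|\le C\sqrt\varepsilon<r_0$. The risk is continuous, so minimizers exist. Their stationarity equation is the first part of (2).

The last coordinate of $\varepsilon\mathbb E_Q[W(t)g]$ is $O(\varepsilon)$, and the last diagonal entry of $H$ is bounded below. The last row of the equation therefore bounds the last coordinate of $\Delta$ by $C(\|\theta-\theta_\star\|+\varepsilon)$. □

## C PROOF OF THEOREM 1

Suppose $\lambda_{\rm tail}>2\lambda>0$. For large $G$ and small $\varepsilon$, a minimizer has

$$t\le t_0-2\lambda G+C\sqrt\varepsilon\,G\le t_0-\lambda G.$$

By (A2), $W(t)G$ is then uniformly bounded, and (2) gives $B(\varepsilon)\lesssim\varepsilon$.

Suppose $\lambda_{\rm tail}=0$. There is a sequence of points $x$ with $G(x)\to\infty$, $t_\star(x)/G(x)\to0$ and $t_\star(x)\le K_0$, for some $K_0\ge0$. Along this sequence put

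$$u=1+|t_\star(x)|,\qquad b=u/G(x)\to0,\qquad w_0=\min_{[-1,\,2K_0+1]}W.$$

Let $F(\Delta)\le C_1\|\Delta\|^2$ for $\|\Delta\|\le r_0$. Choose $Q=\delta_x$ and $\varepsilon=2C_1b^2/w_0$.

The trial point $\Delta=b\,g(x)/G(x)$ raises the logit at $x$ by $u\ge1$, to a value in $[0,2K_0+1]$. It lowers the outlier term by at least $\varepsilon w_0$, while $F\le\varepsilon w_0/2$. Consequently, at any minimizer, $s=\Delta^\top g(x)$ satisfies

$$\ell(t_\circ(x))-\ell(t_\circ(x)+s)\ge w_0/2.$$

This forces $s\ge w_0/(2\max W)$. It also forces $\ell(t_\circ(x)+s)\le L-w_0/2$, so $t_\circ(x)+s\ge-C$ and hence $s\ge u-C$. Together, the two bounds give $s\gtrsim u$. Thus $\|\Delta\|\gtrsim b\asymp\sqrt\varepsilon$, and (2) yields $\|\theta-\theta_\star\|\gtrsim\sqrt\varepsilon$. The upper bound follows from Proposition 1. □

## D PROOF OF THEOREM 2

(a) By radial symmetry, $J$ is block diagonal with $\theta$-block $jI$. Proposition 1 gives $\frac12j\|\theta\|^2\le(L+o(1))\varepsilon$, which is the upper bound.

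For the lower bound, fix $0<a_1<a_2<a_3<\sqrt{2L/j}$. By continuity, we can choose $R\to\infty$ with $\log\psi(R)=a_2\sqrt\varepsilon\,R$. Take $Q=\delta_{Re_1}$. For $\|\Delta\|\lesssim\sqrt\varepsilon$,

$$t(Re_1)=O(1)+\Big(\frac{\theta_1}{a_2\sqrt\varepsilon}-1\Big)\log\psi(R).$$

At $\Delta=(a_3\sqrt\varepsilon\,e_1,0)$ this tends to $\infty$, so $F+\varepsilon\ell=(\frac12ja_3^2+o(1))\varepsilon$. If $\theta_1\le a_1\sqrt\varepsilon$, it tends to $-\infty$, so $F+\varepsilon\ell\ge(L-o(1))\varepsilon$. Since $\frac12ja_3^2<L$, every minimizer eventually has $\theta_1>a_1\sqrt\varepsilon$. Let $a_1\uparrow\sqrt{2L/j}$.

(b) Here $t_\circ=t_0+\log(1-\varepsilon)$ is constant. Multiplying (2) by $\Delta^\top$ gives $\Delta^\top H\Delta\le\varepsilon\sup_ssW(t_\circ+s)$. The claim follows from $H\to W(t_0)I$. □

## E PROOF OF THEOREM 3

Let $Q=\delta_x$ with $\varepsilon\max\{\Gamma(x),G(x)^2\}\le1$. At a minimizer,

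$$|t(x)|\le|t_0|+|\log(1-\varepsilon)|+K+C\sqrt\varepsilon\,G(x)\le C.$$

Thus $W(t(x))\gtrsim1$, and (2) gives $\|\theta-\theta_\star\|\ge C^{-1}\varepsilon G(x)-\varepsilon$. Every fixed $x$ satisfies the condition for small $\varepsilon$, so $R(\varepsilon)\to\infty$. Taking the supremum over $x$ proves the first claim.

If $\Gamma$ is integrable, Markov's inequality gives

$$P_{\rm d}(G>R(\varepsilon))\le P_{\rm d}(\max\{\Gamma,G^2\}>1/\varepsilon)\le C\varepsilon.$$

The assumed tail bound then implies $R(\varepsilon)^p\gtrsim\log(1/\varepsilon)$. □

## F PROOF OF THEOREM 4

The upper bound rests on the following lemma, which is stated so that it also applies to samples. Put

$$M=\varepsilon\,\mathbb E_Q[XX^\top],\qquad D_\Lambda=\sup_t\,W(t)^4\{2(t_0-t)+(d+1)\log\Lambda\}<\infty.$$

**Lemma 1** (No masking under a cap). *Let $\Sigma\succeq(1-\zeta)I+aM$ with $a\in[1/4,1]$ and $\zeta\ge0$. Let the noise be $N(\mu,S)$, where $S$ is $\Sigma$ with its eigenvalues capped at $\Lambda$. Suppose $\zeta+\|\mu\|+\|\Delta\|\le C_0\sqrt\varepsilon$. Then, for small $\varepsilon$ and with $C$ depending also on $C_0$,*

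$$\|\varepsilon\,\mathbb E_Q[W(t)g]\|\le(\Lambda D_\Lambda/a)^{1/4}\varepsilon^{3/4}+C\sqrt{\varepsilon(\varepsilon+\zeta)}.$$

*Proof.* The logit is

$$t(x)=t_0+\log(1-\varepsilon)-\tfrac12\|x\|^2+\tfrac12(x-\mu)^\top S^{-1}(x-\mu)+\tfrac12\log\det S+\Delta^\top g(x).$$

The terms involving $\mu$ or $\Delta$ are bounded by $C\sqrt\varepsilon(1+\|x\|)$. For small $\varepsilon$, this is at most $\frac12\log\Lambda+C\varepsilon\|x\|^2$. Therefore

$$x^\top(I-S^{-1})x\le2(t_0-t(x))+(d+1)\log\Lambda+C\varepsilon\|x\|^2.$$

Write $x=y+z$, where $y$ is the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalues at most $\Lambda$. For $\lambda\in[1-\zeta,\Lambda]$ and $\zeta\le1/2$,

$$1-\frac1\lambda\ge\frac{\lambda-1+\zeta}{\Lambda}-2\zeta.$$

It follows that

$$x^\top(I-S^{-1})x\ge\frac a\Lambda\,y^\top My-2\zeta\|y\|^2+\Big(1-\frac1\Lambda\Big)\|z\|^2.$$

Combining the two bounds and absorbing $C\varepsilon\|z\|^2$ gives

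$$\frac a\Lambda\,y^\top My+\frac{\Lambda-1}{2\Lambda}\|z\|^2\le2(t_0-t(x))+(d+1)\log\Lambda+C(\varepsilon+\zeta)\|y\|^2.\tag6$$

Let $X=Y+Z\sim Q$, $\omega=W(t(X))$ and $N=\varepsilon\mathbb E[\omega^2YY^\top]$. Let primes denote an independent copy. By $2\omega^2\omega'^2\le\omega^4+\omega'^4$ and $Y^\top Y'=Y^\top X'$,

$$\|N\|_{\rm F}^2=\varepsilon^2\mathbb E[\omega^2\omega'^2(Y^\top Y')^2]\le\varepsilon^2\mathbb E[\omega^4(Y^\top Y')^2]=\varepsilon\,\mathbb E[\omega^4Y^\top MY].$$

Multiply (6) by $\omega^4$ and use the boundedness of $\omega$. This yields

$$\|N\|_{\rm F}^2\le\varepsilon\Lambda D_\Lambda/a+C(\varepsilon+\zeta)\operatorname{tr}N.$$

Since $\operatorname{tr}N\le\sqrt d\,\|N\|_{\rm F}$, we conclude that

$$\|N\|_{\rm F}\le\sqrt{\varepsilon\Lambda D_\Lambda/a}+C(\varepsilon+\zeta).$$

The Cauchy–Schwarz inequality gives $\|\varepsilon\mathbb E[\omega Y]\|\le\sqrt{\varepsilon\|N\|_{\rm F}}$, which is at most the asserted bound.

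Next, multiply (6) by $\omega^2$. By (A2),

$$\mathbb E[\omega^2\|Z\|^2]\le C+C(\varepsilon+\zeta)\operatorname{tr}N/\varepsilon\le C,$$

because $\varepsilon+\zeta$ and $\operatorname{tr}N$ are both $O(\sqrt\varepsilon)$. Thus $\|\varepsilon\mathbb E[\omega Z]\|\le C\varepsilon$. The last coordinate of $g$ also contributes $O(\varepsilon)$. □

**Upper bound.** Since $m_Pm_P^\top\preceq\varepsilon M$,

$$\Sigma_P=(1-\varepsilon)I+M-m_Pm_P^\top\succeq(1-\varepsilon)(I+M).$$

If the cap is inactive, $M$ is bounded and $\|\mu\|=\|m_P\|\lesssim\sqrt\varepsilon$. Otherwise $\mu$ is the coordinatewise median, which is $O(\varepsilon)$. The eigenvalues of $S$ lie in $[1-\varepsilon,\Lambda]$, so (A3) holds and $\|\Delta\|\lesssim\sqrt\varepsilon$. Lemma 1 with $\zeta=\varepsilon$ and $a=1-\varepsilon$, together with (2), gives

$$\|\Delta\|\le\|H^{-1}\|_{\rm op}\{(\Lambda D_\Lambda)^{1/4}+o(1)\}\,\varepsilon^{3/4}.$$

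Hence $K_\Lambda<\infty$.

Now let $\varepsilon\to0$ and then $\Lambda\downarrow1$. Uniformly in $Q$, we have $(\mu,S,\Delta)\to(0,I,0)$, so $H\to W(t_0)I$ by (5). Also $D_\Lambda\to\sup_{s>0}2sW(t_0-s)^4=\{K_\star W(t_0)\}^4$. Therefore $\limsup_{\Lambda\downarrow1}K_\Lambda\le K_\star$.

**Lower bound.** Fix $s>0$ and take $Q=\delta_{Re_1}$ with $R=(2s/\varepsilon)^{1/4}$. Then

$$\Sigma_P=(1-\varepsilon)(I+\varepsilon R^2e_1e_1^\top)\to I,$$

so the cap is inactive. Moreover, $R(\|\mu\|+\|\Delta\|)\to0$ and $\frac12R^2(1-1/S_{11})\to s$. Thus $t(Re_1)\to t_0-s$ and $H\to W(t_0)I$. Equation (2) gives

$$\theta_1\sim\varepsilon R\,\frac{W(t_0-s)}{W(t_0)}=(2s)^{1/4}\frac{W(t_0-s)}{W(t_0)}\,\varepsilon^{3/4}.$$

Take the supremum over $s$. Finally, for a fixed outlier the noise converges pointwise to $p_{\rm d}$, which gives the influence function by Section 3. □

## G PROOF OF PROPOSITION 2

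Fix $\varepsilon$, let $a\to\infty$, and take

$$Q=(1-a^{-4})\,\delta_{ae_1}+a^{-4}\,\delta_{a^4e_1}.$$

Write $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$ and $\theta=(\theta_1,\theta_\perp)$. Under the noise, $u\sim N(m,\sigma^2)$ with $m=O(a)$ and $\sigma^2/(\varepsilon a^4)\to1$. Independently, $v\sim N(0,(1-\varepsilon)I)$. The logit has the form

$$t(u,v)=A-\frac q2(u-u_0)^2+\theta_\perp^\top v+\frac{\varepsilon\|v\|^2}{2(1-\varepsilon)},\qquad q=1-\sigma^{-2},\quad u_0=\frac{\theta_1-m/\sigma^2}q,$$

where $A$ can be chosen freely through $c$.

Put $\pi_a=a/(\sigma\sqrt{2\pi})\asymp1/a$. For fixed $b$, a $u$-interval of length $ba$ within distance $O(a)$ of zero has noise probability $(b+o(1))\pi_a$. The event $\|v\|^2>a$ has exponentially small probability.

Consider the trial point $\theta_\perp=0$, $u_0=a/2$, $A=q(0.6a)^2/2$. On $|u-u_0|\le0.55a$ we have $t\gtrsim a^2$, and this region has $P$-probability $1-O(a^{-4})$. On $|u-u_0|\ge0.7a$ with $\|v\|^2\le a$, we have $-t\gtrsim a^2$. By (A2), the risk is at most $(1.4+o(1))\nu L\pi_a$.

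A minimizer thus has risk $o(1)$. This forces $t(a,0)\ge0$, that is, $A\ge q(a-u_0)^2/2$. Suppose it has $\|\theta\|\le a/20$. Then $|u_0|\le a/10$ and $A\ge q(0.9a)^2/2$. On $|u-u_0|\le0.8a$ with $\|v\|^2\le a$,

$$t\ge0.085\,qa^2-a^{3/2}\to\infty.$$

The noise term alone is then at least $(1.6-o(1))\nu L\pi_a$, a contradiction. Hence, for large $a$, no minimizer has $\|\theta\|\le a/20$. □

## H PROOF OF THEOREM 5

Proposition 1 gives $\|\tilde\theta-\theta_\star\|\lesssim\sqrt\varepsilon$. The ratio of the normalized pilot density to $p_{\rm d}$ differs from one by at most $C\sqrt\varepsilon\,Ge^{r_0G}$. By the Cauchy–Schwarz inequality, $|\mathbb E_{\tilde\theta}h(G)-\mathbb E_{\rm d}h(G)|\lesssim\sqrt\varepsilon$. With $m=\varepsilon\mathbb E_Qh(G)$, it follows that

$$|\mathbb E_Ph(G)-\mathbb E_{\tilde\theta}h(G)-m|\le C_1\sqrt\varepsilon.\tag7$$

The constant $\mathbb E_{\rm d}\exp\{(\tilde\theta-\theta_\star)^\top T+\eta G\}$ lies between $\mathbb E_{\rm d}e^{-r_0G}$ and $\mathbb E_{\rm d}e^{2r_0G}$. Hence

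$$|\log(p_{\rm n}^P/p_{\rm d})-\eta G|\le C+C\sqrt\varepsilon\,G.\tag8$$

This verifies (A3). At a minimizer, we therefore have $t\le C-(\eta-C_2\sqrt\varepsilon)G$.

Note that $r_\varepsilon\to\infty$ and $\sqrt\varepsilon\le1/r_\varepsilon$. Set $A=C_1+C_2+1$ and distinguish two cases.

*Case 1: $m\le A/r_\varepsilon$.* Jensen's inequality, convexity and $h(0)=0$ give

$$h(\mathbb E_QG)\le m/\varepsilon\le Ah(r_\varepsilon)\le h(Ar_\varepsilon).$$

Since $h$ is strictly increasing on $[1,\infty)$, we get $\mathbb E_QG\le Ar_\varepsilon$.

*Case 2: $m>A/r_\varepsilon$.* For small $\varepsilon$, (7) gives $\eta\ge(C_2+1)/r_\varepsilon$. Thus $t\le C-G/r_\varepsilon$, and (A2) gives $W(t)G\lesssim r_\varepsilon$ everywhere.

In both cases $\mathbb E_Q[W(t)G]\lesssim r_\varepsilon$, so (2) proves $B(\varepsilon)\lesssim\varepsilon r_\varepsilon$.

For $Q=\delta_x$, (7) gives $\eta\le\varepsilon h(G(x))+C_1\sqrt\varepsilon$. By (8), $\Gamma=Gh(G)$ satisfies (3). It is integrable by the Cauchy–Schwarz inequality. The assumption on the range of $G$ gives $R(\varepsilon)\ge r_\varepsilon/2$, and Theorem 3 supplies the matching lower bound.

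Finally, for fixed $x$ we have $\eta\to0$ and $\tilde\theta\to\theta_\star$. The noise converges pointwise to $p_{\rm d}$, which gives the influence function. □

## I PROOF OF THEOREM 6

We use two standard bounds on the expected supremum, over a class of functions, of the difference between a mean of $m$ independent observations and its expectation.

(E1) For a bounded monotone function composed with a finite-dimensional vector space of functions, it is $O(m^{-1/2})$ uniformly over sampling distributions [van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1].

(E2) For functions indexed by a bounded Euclidean set, with $|f_\eta|\le D$ and $|f_\eta-f_{\eta'}|\le D\|\eta-\eta'\|$, it is at most $C(\mathbb ED^2/m)^{1/2}$ [van der Vaart, 1998, Example 19.7 and Corollary 19.35].

Put $\varepsilon=k/n$, so that $n^{-1/2}\le\sqrt\varepsilon$. Let $P$ be the empirical distribution of the whole sample, and $Q$ that of the outliers.

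**The fitted noise.** Let $\bar x$ and $\hat\Sigma$ be the mean and covariance of the clean observations. Using $(X-\bar x)(X-\bar x)^\top\succeq\frac12XX^\top-\bar x\bar x^\top$, we get

$$\Sigma_P\succeq(1-\varepsilon)\{\hat\Sigma+\varepsilon\mathbb E_Q(X-\bar x)(X-\bar x)^\top\}\succeq(1-\zeta)I+M/4,$$

where $\zeta=\varepsilon+O_P(n^{-1/2})$. If the cap is inactive, $M$ is bounded and $\|\mu\|\le\|\bar x\|+\sqrt{\varepsilon\|M\|_{\rm op}}$. Otherwise, each coordinate of $\mu$ lies between clean empirical quantiles of orders $1/2\pm O(\varepsilon)$. In either case, $\zeta+\|\mu\|=O_P(\sqrt\varepsilon)$.

**The empirical bias equation.** For either noise choice, write the empirical risk as ${\rm const}+\hat F(\Delta)+\varepsilon\mathbb E_Q\ell(t)$ with $\hat F(0)=0$. Let $F$ be the population counterpart at the realized noise density. Proposition 1(a) applies to $F$ with probability tending to one.

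All logits lie in a fixed finite-dimensional space. Apply (E1) to the clean points and, conditionally on the data, to the noise points. This gives $\sup_\Delta|\hat F-F|=o_P(1)$.

The coordinates of $W(\pm t)g$ satisfy (E2) with $D=CG^3$. The index consists of $\|\Delta\|\le r_0$, $\varepsilon\le1/2$ and, for moment matching, the bounded parameters $(\mu,S^{-1})$. The sixth moments of $G$ are uniformly bounded under all the sampling distributions concerned. Hence

$$\xi:=\sup_{\|\Delta\|\le r_0}\|\nabla\hat F-\nabla F\|=O_P(n^{-1/2}).$$

With probability tending to one, minimizers therefore exist and lie in $\|\Delta\|<r_0$, where $|\hat F-F|\le\xi\|\Delta\|$. They satisfy $F(\Delta)\le L\varepsilon+\xi\|\Delta\|$, so

$$\|\Delta\|=O_P(\sqrt\varepsilon),\qquad H\Delta=\varepsilon\,\mathbb E_Q[W(t)g]+O_P(n^{-1/2}).\tag9$$

**Part (a).** If $k=O(1)$, tolerance follows from (9). Otherwise, pass to a subsequence with $k\to\infty$. Then $\xi\|\Delta\|=o_P(\varepsilon)$ both at a minimizer and at the trial point of Appendix D. The comparison there gives $\hat\theta_1>a_1\sqrt{k/n}$ with probability tending to one, so tolerance fails.

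**Part (b).** The hypotheses of Lemma 1 hold with $a=1/4$ on events whose probability can be made arbitrarily close to one by increasing $C_0$. Together with (9), the lemma gives $\|\hat\theta\|=O_P(n^{-1/2}+\varepsilon^{3/4})$. This is $O_P(n^{-1/2})$ when $k=O(n^{1/3})$.

Otherwise, pass to a subsequence with $k/n^{1/3}\to\infty$. Place all outliers at $Re_1$, where $R=(2/\varepsilon)^{1/4}$. Then

$$\Sigma_P=I+\varepsilon R^2e_1e_1^\top+o_P(\sqrt\varepsilon),\qquad R(\|\mu\|+\|\Delta\|)=o_P(1).$$

Thus $t(Re_1)\to t_0-1$ and $H\to W(t_0)I$ in probability. Since $n^{-1/2}=o(\varepsilon^{3/4})$, (9) shows that $\hat\theta_1/\varepsilon^{3/4}$ converges in probability to $2^{1/4}W(t_0-1)/W(t_0)>0$. Hence $\sqrt n\,\|\hat\theta\|\to\infty$ in probability, and tolerance fails. □
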